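\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode,hyperref}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\bs{\mathbf s}\def\bq{\mathbf q}
\def\bd{\mathbf d}\def\bv{\mathbf v}\def\bu{\mathbf u}\def\bw{\mathbf w}
\def\bh{\mathbf h}\def\be{\mathbf e}\def\bz{\mathbf z}\def\bb{\mathbf b}
\def\bA{\mathbf A}\def\bP{\mathbf P}\def\bH{\mathbf H}\def\bM{\mathbf M}
\def\bI{\mathbf I}\def\cX{\mathcal X}\def\cF{\mathcal F}\def\cO{\mathcal O}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof That SNAP Finds Approximate Second-Order\\
Stationary Points under Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

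\begin{document}
\maketitle

\begin{abstract}
Lu, Razaviyayn, Yang, Huang and Hong bounded the number of iterations that their algorithm SNAP needs to reach an approximate second-order stationary point (SOSP) of a smooth function on a polyhedron. We derive their bound, with explicit constants, from one descent lemma and one potential: a multiple of the objective plus the dimension of the current face. Their rate $\epsilon^{-2.5}$ for the first-order method SNAP$^+$ follows from a second monotone quantity, with no localization or coupling argument. The original algorithms need two corrections, as we show by examples. One concerns the step-size on unbounded rays, and the other the subroutine that extracts curvature from gradients.
\end{abstract}

\section{Introduction}
This paper is about the problem
\begin{equation}\label{eq:pro}
\mathop{\text{minimize}}_{\bx\in\cX}\; f(\bx),\qquad
\cX\triangleq\{\bx\in\mathbb R^d\mid \bA\bx\le\bb\},
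\end{equation}
with $m\ge1$ linear inequalities and a smooth objective that need not be convex. Nonnegative matrix factorization is a typical instance. Projected gradient descent (PGD) can stall at a saddle point of \eqref{eq:pro}, so one also asks for the Hessian to be almost positive semidefinite along the face that contains the solution.

Lu et al.\ \cite{snap} compute such points by Successive Negative-curvature grAdient Projection (SNAP). Their main result, \cite[Theorem 1]{snap}, bounds its iteration count by a quantity that is linear in $\min\{d,m\}$ and in $\max\{\epsilon_G^{-2},\epsilon_H^{-3}\}$. The difficulty is that two kinds of iteration may gain almost nothing in the objective: steps cut short by the boundary, and PGD steps forced by a waiting rule. We account for both with a single inequality.

\medskip\noindent{\bf Related work.}
The only earlier proof of this theorem that we know is the one in \cite{snap} and its conference version. The principle that a step either decreases $f$ substantially or enters a smaller face is already there. It also underlies complexity bounds for active-set methods; see \cite{bm} and \cite[Theorem 2.5]{bgm}. Kontogiannis, Panageas and Pollatos \cite{kpp} place the corresponding search problem on polytopes in the class PLS. As we recall it, their argument also combines the objective with the face dimension, and we claim no priority for that device. For bound constraints, Xie and Wright \cite{xw} obtain a faster rate with a different algorithm and solution concept.

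Gradient-based search for negative curvature comes from \cite{jin,neon,neon2}. We use the rescaled form of Zhang and Li \cite{zl}; see also \cite{su} for curvature search under linear constraints. Following the angle to an eigenvector is standard for the noisy power method \cite{hp}. The particular quantity that we follow, and the first inequality in \eqref{eq:norm} below, are used by Ene and Nguyen \cite[Section 6]{en} for private PCA.

\medskip\noindent{\bf Contributions of this work.}
The proofs use no result from the papers above.

1) We prove \cite[Theorem 1]{snap} with its direction rule, its backtracking, an arbitrary waiting period and an arbitrary randomized oracle (Theorem~\ref{th:main}). For bounded $\cX$ the algorithm is exactly the original one. On an unbounded ray we change one step-size, because the original choice can run forever (Example~\ref{ex:ray}).

2) We prove the first-order rate of \cite[Corollary 3]{snap} (Corollary~\ref{co:plus}). The guarantee on which that rate rests, \cite[Theorem 2]{snap}, is false as stated (Example~\ref{ex:spgd}). We replace it by a stronger curvature guarantee for a rescaled subroutine that stops early (Theorem~\ref{th:oracle}).

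\medskip\noindent{\bf Notation.}
Vectors and matrices are bold, $\bA_j$ is row $j$ of $\bA$, and $\|\cdot\|$ is the Euclidean or spectral norm. We put $k\triangleq\min\{d,m\}$. Statements of \cite{snap} are numbered as in the arXiv version.

\section{Preliminaries}
\begin{assumption}\label{as:1}
The function $f$ is twice differentiable. On $\cX$, its gradient is $L_1$-Lipschitz, its Hessian is $L_2$-Lipschitz, and $f^\star\triangleq\inf_{\cX}f$ is finite.
\end{assumption}
Whenever $\bx$ and $\bx+\bs$ lie in $\cX$, integration along the segment between them gives the usual Taylor bounds
\begin{align}
f(\bx+\bs)-f(\bx)&\le\nabla f(\bx)^\top\bs+\tfrac{L_1}{2}\|\bs\|^2,\label{eq:t1}\\
f(\bx+\bs)-f(\bx)&\le\nabla f(\bx)^\top\bs+\tfrac12\bs^\top\nabla^2f(\bx)\bs+\tfrac{L_2}{6}\|\bs\|^3,\label{eq:t2}\\
\|\nabla f(\bx+\bs)-\nabla f(\bx)-\nabla^2f(\bx)\bs\|&\le\tfrac{L_2}{2}\|\bs\|^2.\label{eq:t3}
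\end{align}
The \emph{free space} at $\bx\in\cX$ is
\[
\cF(\bx)\triangleq\{\by\mid \bA_j\by=0\text{ for every $j$ with }\bA_j\bx=\bb_j\},
\]
and $\bP(\bx)$ is the orthogonal projector onto it. Since $\cF(\bx)$ is cut out by at most $m$ equations,
\begin{equation}\label{eq:dim}
d-k\le\dim\cF(\bx)\le d.
\end{equation}
Let $D(\bx)\in(0,\infty]$ be the distance from $\bx$ to the nearest hyperplane of an inactive constraint. Then
\begin{equation}\label{eq:free}
\bx+\by\in\cX\quad\text{for all }\by\in\cF(\bx)\text{ with }\|\by\|\le D(\bx).
\end{equation}
With $\pi_\cX$ the projection onto $\cX$, the PGD step and the proximal gradient are
\[
p(\bx)\triangleq\pi_\cX\big(\bx-\nabla f(\bx)/L_1\big),\qquad g_\pi(\bx)\triangleq L_1\big(p(\bx)-\bx\big).
\]

\begin{definition}[\cite{snap}]
A point $\bx\in\cX$ is an $(\epsilon_G,\epsilon_H)$-SOSP1 if $\|g_\pi(\bx)\|\le\epsilon_G$ and
\begin{equation}\label{eq:so}
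\by^\top\nabla^2f(\bx)\by\ge-\epsilon_H\|\by\|^2\quad\text{for all }\by\in\cF(\bx).
\end{equation}
\end{definition}

The next definition specifies the routine called \emph{Negative-Eigen-Pair} in \cite{snap}.

\begin{definition}
A $(\gamma,\delta)$-oracle, called at $\bx\in\cX$, returns either $\emptyset$ or a pair $(\bv,\epsilon')$. The answer $\emptyset$ is \emph{correct} if \eqref{eq:so} holds. A pair is \emph{correct} if
\[
\bv\in\cF(\bx),\qquad\|\bv\|=1,\qquad\bv^\top\nabla^2f(\bx)\bv\le-\epsilon'\le-\epsilon_H/\gamma.
\]
Given the past, each answer must be correct with probability at least $1-\delta$.
\end{definition}

\section{SNAP and Its Convergence Rate}
\subsection{Algorithm Description}
Algorithm~\ref{alg:snap} combines Algorithms 1 and 2 of \cite{snap}. As there, every update of $\bx$ is one \emph{iteration}, and so is the final output. We call one pass through the main loop a \emph{round}.

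\begin{algorithm}[ht]
\caption{SNAP}\label{alg:snap}
\begin{algorithmic}[1]
\State {\bf Input:} $\bx=\bx^{(1)}\in\cX$, tolerances $\epsilon_G,\epsilon_H>0$, an integer $r_{\sf th}\ge0$
\Loop
\If{$\|g_\pi(\bx)\|>\epsilon_G$}
  \State $\bx\gets p(\bx)$
\Else
  \State Call the oracle at $\bx$. If it returns $\emptyset$, output $\bx$ and stop. Otherwise it returns $(\bv,\epsilon')$.
  \State $\bq\gets\bP(\bx)\nabla f(\bx)$; choose the sign of $\bv$ so that $\bq^\top\bv\le0$
  \If{$\|\bq\|^2\ge\frac{63L_1\epsilon'^3}{128L_2^2}-\frac{L_1\epsilon'}{L_2}\bq^\top\bv$}\label{ln:select}
    \State $\bd\gets-\bq$,\quad $\rho(\alpha)\triangleq-\alpha\|\bq\|^2$,\quad $a\gets1/L_1$
  \Else
    \State $\bd\gets\bv$,\quad $\rho(\alpha)\triangleq-\alpha^2\epsilon'/4$,\quad $a\gets2\epsilon'/L_2$
  \EndIf
  \State $\alpha\gets\sup\{t\ge0\mid\bx+t\bd\in\cX\}$; if this is infinite, $\alpha\gets a$\label{ln:trial}
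  \If{$f(\bx+\alpha\bd)<f(\bx)$}\label{ln:accept}
    \State $\bx\gets\bx+\alpha\bd$
  \Else
    \State Halve $\alpha$ until $f(\bx+\alpha\bd)-f(\bx)\le\rho(\alpha)/2$; then $\bx\gets\bx+\alpha\bd$
    \State Apply $\bx\gets p(\bx)$ a further $\max\{r_{\sf th}-1,0\}$ times\label{ln:wait}
  \EndIf
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\noindent{\bf The flags.}
The original description carries a flag and a counter from one iteration to the next. Their only effect is that backtracking at iteration $r$ forces PGD at iterations $r+1,\dots,r+r_{\sf th}-1$, whatever the size of $g_\pi$. Line~\ref{ln:wait} puts these steps in the round that causes them. The iterates are unchanged, and $\bx$ is now the only state passed between rounds.

\medskip\noindent{\bf Unbounded rays.}
When the supremum in line~\ref{ln:trial} is infinite, \cite{snap} tries $\alpha=1/L_1$ for both directions. We try $2\epsilon'/L_2$ for the direction $\bv$. This is our only change to SNAP, and it has no effect when $\cX$ is bounded.

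\subsection{Theoretical Guarantees}
Write $\Delta\triangleq f(\bx^{(1)})-f^\star$. The main theorem is proved in Appendix~\ref{app:snap}.

\begin{theorem}[Convergence rate of SNAP]\label{th:main}
Under Assumption~\ref{as:1}, run Algorithm~\ref{alg:snap} with a $(\gamma,\delta)$-oracle, and set
\begin{equation}\label{eq:K}
K\triangleq\max\left\{\frac{2(k+1)L_1}{\epsilon_G^2},\ \frac{9\gamma^3(k+1+r_{\sf th})L_2^2}{\epsilon_H^3}\right\},
\qquad N\triangleq\lfloor K\Delta\rfloor+k+1.
\end{equation}
With probability at least $1-N\delta$, the algorithm stops within $N$ iterations and outputs an $(\epsilon_G,\epsilon_H)$-SOSP1.
\end{theorem}

\begin{remark}
Choosing $\delta=\delta'/N$ gives any prescribed failure probability $\delta'$. Moreover,
\[
K\Delta=\cO\left(\max\left\{\frac{L_1\min\{d,m\}}{\epsilon_G^2},\
\frac{\gamma^3L_2^2\max\{r_{\sf th},\min\{d,m\}\}}{\epsilon_H^3}\right\}\Delta\right).
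\]
This is the bound of \cite[Theorem 1]{snap}, whose notation suppresses $\gamma$ and the cost of the oracle. The additive term $k+1$ is absorbed as soon as $\epsilon_G^2\le L_1\Delta$. For arbitrary tolerances it cannot be dropped (Example~\ref{ex:cube}).
\end{remark}

\section{The First-order Method SNAP$^+$}
To implement the oracle with gradients, \cite{snap} uses subspace perturbed gradient descent (SP-GD), which iterates
\[
\bz\gets\bz-\beta\,\bP(\bx)\big(\nabla f(\bx+\bz)-\nabla f(\bx)\big)
\]
from a small random $\bz\in\cF(\bx)$. Algorithm~\ref{alg:spgd} takes the same step from $\bz=R\bu$, for a radius $R$ specified below. It then rescales $\bz$ to length $R$, as in \cite{zl}. It tests the curvature at every step, whereas the original tests a function value at the end. In this paper SNAP$^+$ means Algorithm~\ref{alg:snap} with this oracle.

\begin{algorithm}[ht]
\caption{Rescaled SP-GD}\label{alg:spgd}
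\begin{algorithmic}[1]
\State {\bf Input:} $\bx\in\cX$, $\epsilon_H$, $\beta$, $R$, $T$
\State If $\cF(\bx)=\{0\}$, return $\emptyset$. Otherwise draw $\bu$ uniformly from the unit sphere of $\cF(\bx)$.
\For{$\tau=1,\dots,T$}
\State $\bh\gets\bP(\bx)\big(\nabla f(\bx+R\bu)-\nabla f(\bx)\big)/R$
\State If $\bu^\top\bh\le-\epsilon_H/3$, return $(\bu,\epsilon_H/4)$
\State $\bw\gets\bu-\beta\bh$; if $\bw\ne0$, set $\bu\gets\bw/\|\bw\|$
\EndFor
\State Return $\emptyset$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:oracle}
Under Assumption~\ref{as:1}, let $0<\delta<1$ and
\[
0<\beta\le\frac1{L_1},\qquad
T\ge\frac{17\log(\sqrt d/\delta)}{\beta\epsilon_H},\qquad
0<R\le\min\left\{\frac{\delta\epsilon_H}{8\sqrt d\,L_2},\ D(\bx)\right\}.
\]
Then Algorithm~\ref{alg:spgd} is a $(4,\delta)$-oracle. It evaluates at most $T+1$ gradients, all at points of $\cX$.
\end{theorem}

For comparison, the factor $\gamma$ claimed in \cite[Theorem 2]{snap} is at least $408\log(dL_1/(\epsilon_H\delta))$. Every $T$ allowed there is allowed here.

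\begin{corollary}[Convergence rate of SNAP$^+$]\label{co:plus}
Under Assumption~\ref{as:1}, let $\epsilon_G=\epsilon$, $\epsilon_H=\sqrt{L_2\epsilon}\le L_1$, $r_{\sf th}=\cO(L_1/\epsilon_H)$ and $0<\delta'<1$. Define $N$ by \eqref{eq:K} with $\gamma=4$. In Theorem~\ref{th:oracle} take $\delta=\delta'/N$, a step-size $\beta$ that is a fixed fraction of $1/L_1$, and the least admissible $T$. With probability at least $1-\delta'$, SNAP$^+$ outputs an $(\epsilon,\sqrt{L_2\epsilon})$-SOSP1 after
\begin{equation}\label{eq:plus}
\cO\left(\min\{d,m\}\left(1+\frac{L_1\Delta}{\epsilon^2}\right)\frac{L_1}{\sqrt{L_2\epsilon}}\,\log\frac{dN}{\delta'}\right)
\end{equation}
iterations, those of Algorithm~\ref{alg:spgd} included. The number of gradient evaluations obeys the same bound.
\end{corollary}

Both results are proved in Appendix~\ref{app:plus}. Up to the logarithm, the leading term of \eqref{eq:plus} is $\min\{d,m\}L_1^2\Delta/(L_2^{1/2}\epsilon^{2.5})$. This agrees with \cite[Corollary 3]{snap}, whose proof uses the same scaling of $\epsilon_H$. If $\epsilon_H>L_1$, then \eqref{eq:so} holds everywhere, and at most $2L_1\Delta/\epsilon^2$ PGD steps suffice by Lemma~\ref{le:descent}(i).

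\section{Connection with Existing Proofs}
Table~\ref{tab:com} shows what replaces each part of the original analysis.

\begin{table}[ht]
\centering\small
\caption{The original analysis and the present one.}\label{tab:com}
\begin{tabular}{p{0.15\linewidth}p{0.45\linewidth}p{0.29\linewidth}}
\toprule
Task & Lu et al.\ \cite{snap} & This work\\
\midrule
One step & Lemmas 4--7, with a separate step-size analysis for each direction & Lemma~\ref{le:descent}, with one backtracking argument\\[2pt]
Counting & Cases on the flags, windows of $k$ past iterations, and blocks of length $2kr_{\sf th}$ & The potential $Kf+\dim\cF$\\[2pt]
Curvature from gradients & Lemmas 8--10 (Hessian perturbation, localization, coupling of two runs), then a volume estimate for the stuck set & Inequality \eqref{eq:growth} along one run, and a bound on one Gaussian coordinate\\
\bottomrule
\end{tabular}
\end{table}

1) The Taylor estimates behind Theorem~\ref{th:main} are standard and are shared with \cite{snap}. The saving comes from charging the forced PGD steps to the line search that triggers them. Once this is done, a function of $\bx$ alone measures progress, and the two time scales $k$ and $r_{\sf th}$ never have to be synchronized. The related count in \cite{bgm} concerns first-order points on a box and has no waiting rule.

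2) Zhang and Li \cite[Proposition 3]{zl} already avoid coupling. They split the spectrum at two thresholds, bound the overlap from below in an auxiliary lemma, compare two recurrences, and convert an angle into a curvature bound. Theorem~\ref{th:oracle} needs one eigenvector and one recurrence. The exit test certifies the curvature directly, and the overlap increases at every step until the test succeeds. This monotonicity also removes the stopping-time analysis that random noise requires in \cite{en}.

\appendix
\section{Proofs for SNAP}\label{app:snap}
\subsection{Descent Lemma}
Call a line search a \emph{boundary step} if the supremum in line~\ref{ln:trial} is finite and line~\ref{ln:accept} accepts it.

\begin{lemma}\label{le:descent}
Let $\bx\in\cX$. In (ii) and (iii), the line search starts at $\bx$ with a correct pair $(\bv,\epsilon')$.
\begin{itemize}
\item[(i)] $f(p(\bx))\le f(\bx)-\|g_\pi(\bx)\|^2/(2L_1)$.
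\item[(ii)] A boundary step lowers both $f$ and $\dim\cF$.
\item[(iii)] Every other line search terminates and lowers $f$ by at least $\epsilon'^3/(9L_2^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\bs=p(\bx)-\bx$. The optimality condition of the projection, tested at $\bx$, reads $\nabla f(\bx)^\top\bs\le-L_1\|\bs\|^2$. Insert this in \eqref{eq:t1}.

(ii) Let $\by$ be the new point. Line~\ref{ln:accept} gives $f(\by)<f(\bx)$. Since $\bd\in\cF(\bx)$, active constraints stay active, so $\cF(\by)\subseteq\cF(\bx)$. The ray leaves $\cX$ at $\by$, so $\bd\notin\cF(\by)$ by \eqref{eq:free}. The inclusion is therefore strict.

(iii) Say that $\alpha>0$ \emph{passes} if $f(\bx+\alpha\bd)-f(\bx)\le\rho(\alpha)/2$, and note that $\rho(\alpha)<0$. Every feasible $\alpha\le a$ passes. Indeed, $\nabla f(\bx)^\top\bq=\|\bq\|^2$ and $\nabla f(\bx)^\top\bv=\bq^\top\bv\le0$, so \eqref{eq:t1} and \eqref{eq:t2} give
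\[
f(\bx+\alpha\bd)-f(\bx)\le
\begin{cases}
-\alpha\|\bq\|^2+\frac{L_1}{2}\alpha^2\|\bq\|^2\le-\frac12\alpha\|\bq\|^2,&\bd=-\bq,\\[3pt]
-\frac12\alpha^2\epsilon'+\frac{L_2}{6}\alpha^3\le-\frac16\alpha^2\epsilon',&\bd=\bv.
\end{cases}
\]
A line search that is not a boundary step either accepts $\alpha=a$ at once, or starts from a failing step and halves it until it passes. Only steps larger than $a$ can fail. In both cases the search ends at a passing $\alpha\ge a/2$. Hence $f$ falls by at least $-\rho(a/2)/2$. For $\bd=\bv$ this equals $\epsilon'^3/(8L_2^2)$. For $\bd=-\bq$ it equals $\|\bq\|^2/(4L_1)$, which is at least $63\epsilon'^3/(512L_2^2)$ by line~\ref{ln:select}. Both constants exceed $1/9$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
By a union bound, with probability at least $1-N\delta$ no oracle answer in the first $N$ rounds is wrong. Work on this event, and let
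\[
\Phi(\bx)\triangleq Kf(\bx)+\dim\cF(\bx).
\]
We claim that each of these rounds, unless it stops the algorithm, lowers $\Phi$ by at least the number of iterations it contains. By \eqref{eq:dim}, $\dim\cF$ rises by at most $k$ in any round. Lemma~\ref{le:descent} and the choice of $K$ now give the claim:
\begin{itemize}
\item A round with $\|g_\pi(\bx)\|>\epsilon_G$ has one iteration and lowers $Kf$ by at least $k+1$.
\item A round with a boundary step has one iteration, lowers $Kf$, and lowers $\dim\cF$ by at least $1$.
\item Any other round has at most $1+r_{\sf th}$ iterations. Its line search lowers $Kf$ by at least $k+1+r_{\sf th}$, since $\epsilon'\ge\epsilon_H/\gamma$. Its PGD steps do not raise $f$.
\end{itemize}
The total decrease of $\Phi$ is at most $K\Delta+k$, so these non-stopping rounds contain at most $N-1$ iterations in all. The algorithm therefore stops by iteration $N$. At its output $\|g_\pi\|\le\epsilon_G$, and the correct answer $\emptyset$ gives \eqref{eq:so}.
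\end{proof}

\section{Proofs for SNAP$^+$}\label{app:plus}
\subsection{Proof of Theorem~\ref{th:oracle}}
\begin{proof}
If $\cF(\bx)=\{0\}$, the answer $\emptyset$ is correct. Otherwise $\bu$ remains a unit vector of $\cF(\bx)$, so all queries are feasible by \eqref{eq:free}. Let $\bH$ be the symmetric operator $\bP(\bx)\nabla^2f(\bx)$ on $\cF(\bx)$. By \eqref{eq:free} and the Lipschitz bound on $\nabla f$, we have $\|\bH\|\le L_1$. Put $c=\delta/\sqrt d<1$. Then \eqref{eq:t3} gives
\begin{equation}\label{eq:err}
\|\bh-\bH\bu\|\le L_2R/2\le c\,\epsilon_H/16.
\end{equation}
A returned pair is thus always correct, because $\bu^\top\bH\bu\le-\epsilon_H/3+\epsilon_H/16\le-\epsilon_H/4$. It remains to bound the probability of the answer $\emptyset$ when \eqref{eq:so} fails.

In that case put $\bM=\bI-\beta\bH\succeq0$ and $\theta=\beta\epsilon_H/16$. The largest eigenvalue $\lambda$ of $\bM$ satisfies $1+16\theta<\lambda\le2$. Let $\be$ be a unit eigenvector for $\lambda$. In a step that does not return, \eqref{eq:err} gives $\bu^\top\bH\bu\ge-\epsilon_H/2$, so $\bu^\top\bM\bu\le1+8\theta\le\lambda-8\theta$. Since $\bM^2\preceq\lambda\bM$,
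\begin{equation}\label{eq:norm}
\|\bM\bu\|^2\le\lambda\,\bu^\top\bM\bu\le\lambda(\lambda-8\theta)\le(\lambda-4\theta)^2.
\end{equation}
Also $\|\bw-\bM\bu\|\le c\theta$ by \eqref{eq:err}. If $|\be^\top\bu|\ge c$, it follows that $|\be^\top\bw|\ge(\lambda-\theta)|\be^\top\bu|>0$ and $\|\bw\|\le\lambda-3\theta$. As $\lambda\le2$,
\begin{equation}\label{eq:growth}
\frac{|\be^\top\bw|}{\|\bw\|}\ge\frac{\lambda-\theta}{\lambda-3\theta}\,|\be^\top\bu|>(1+\theta)\,|\be^\top\bu|.
\end{equation}
Suppose that $|\be^\top\bu|\ge c$ initially and that none of the $T$ steps returns. Then \eqref{eq:growth} applies at every step. Since $\theta\le1/16$ gives $\log(1+\theta)\ge16\theta/17$, we end with
\[
|\be^\top\bu|>c(1+\theta)^T\ge c\exp(T\beta\epsilon_H/17)\ge1,
\]
which is impossible for unit vectors.

So the answer $\emptyset$ requires $|\be^\top\bu|<c$ initially. Realize the initial $\bu$ by normalizing a standard Gaussian vector $\xi\be+\bz$ of $\cF(\bx)$, with $\bz\perp\be$. The event becomes $|\xi|<c\|\bz\|/\sqrt{1-c^2}$. The variable $\xi$ is independent of $\bz$ and has density at most $1/2$. Hence the event has probability at most
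\[
\frac{c\,\mathbb E\|\bz\|}{\sqrt{1-c^2}}\le\frac{\delta\sqrt{d-1}}{\sqrt{d-\delta^2}}\le\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{co:plus}}
\begin{proof}
By Theorems~\ref{th:main} and~\ref{th:oracle}, with probability at least $1-\delta'$ the run succeeds within $N(T+1)$ iterations and gradient evaluations. We have $L_2^2/\epsilon_H^3=\epsilon_H/\epsilon^2$ and $(k+1+r_{\sf th})\epsilon_H=\cO(kL_1)$. Thus $K=\cO(kL_1/\epsilon^2)$ and $N=\cO(k(1+L_1\Delta/\epsilon^2))$. Multiplying by $T+1=\cO((L_1/\epsilon_H)\log(dN/\delta'))$ gives \eqref{eq:plus}.
\end{proof}

\section{Examples Related to the Original Statements}
These examples explain where our statements differ from those of \cite{snap}. The proofs above do not use them.

\begin{example}[The step $1/L_1$ on an unbounded ray]\label{ex:ray}
Let $\cX=[0,\infty)$ and $f(x)=c(1+e^{-x})\cos x$, with $c=1/(8\pi)$. This function attains its minimum, and $|f''|,|f'''|\le4c$ on $\cX$. So we may take $L_1=L_2=1/(2\pi)$. At $x=2\pi n$,
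\[
f(x)=c(1+e^{-x}),\qquad f'(x)=-ce^{-x},\qquad f''(x)=-c.
\]
Fix any $\epsilon_G>0$ and $0<\epsilon_H<c$, and use an exact oracle. Start at $2\pi n$, with $n\ge1$ so large that $ce^{-2\pi n}\le\epsilon_G$. The oracle gives $\epsilon'=c$. Since $\|\bq\|^2=c^2e^{-4\pi n}<63c^2/512$, the chosen direction is $\bv=+1$. The original step $1/L_1=2\pi$ lowers $f$ and is accepted. The original algorithm therefore visits $2\pi n,2\pi(n+1),\dots$ forever, and none of these points satisfies \eqref{eq:so}.
\end{example}

\begin{example}[SP-GD without early stopping]\label{ex:spgd}
Let $f(s,t)=(1+2t)\cos s+t^2/2-2t$ on $[-5,5]^2$, with $L_1=13$ and $\epsilon_H=1/2$. At $\bx=0$ the gradient vanishes and the Hessian is $\operatorname{diag}(-1,1)$. For $\bz=(s,t)$, the original SP-GD iterates
\[
(s,t)\gets\big(s+\beta(1+2t)\sin s,\ (1-\beta)t+2\beta(1-\cos s)\big).
\]
Its starting point lies almost surely in the region $0<|s|<\pi$, $-1/4\le t\le4$. In this region $\beta/2\le\beta(1+2t)<1$ and $0<\sin|s|\le\pi-|s|$. So the region is invariant, $|s|$ increases to $\pi$, and $t\to4$. Consequently
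\[
f(\bz)-f(0)\to-10,\qquad \bz^\top\nabla^2f(0)\bz\to16-\pi^2>0.
\]
With probability tending to one as $T\to\infty$, the last iterate passes the original decrease test and is returned, although its curvature is positive. This contradicts \cite[Theorem 2]{snap}, which admits all sufficiently large $T$.
\end{example}

\begin{example}[The additive term]\label{ex:cube}
Let $f(\bx)=-\|\bx\|^2/2$ on $[-t,t]^d$, with $L_1=L_2=1$, $\epsilon_H<1$ and $\bx^{(1)}=0$. Let the oracle return a free coordinate vector, with $\epsilon'=1$, whenever there is one. SNAP then takes $k=d$ boundary steps, while $\Delta=dt^2/2$ can be arbitrarily small.
\end{example}

\end{document}
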